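\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\mean}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\supp}{supp}

\title[Fréchet differentiability for $p$-Stokes]{Fréchet differentiability and coefficient identification for the $p$-Stokes equations without artificial diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
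We study how the solution of the $p$-Stokes equations with nonlinear sliding depends on the ice rheology and the friction coefficient, for all $p\in(1,2)$ and on Lipschitz domains in two and three dimensions. Gâteaux differentiability is known if a diffusion term is added and the viscosity is smoothed. We remove both regularizations. Our main result is Fréchet differentiability from $L^\infty$ into the energy space. It holds at all admissible bounded coefficients if the viscosity is smoothed. Without any regularization, it holds if the rheology has vanishing mean oscillation, and a three-dimensional example with a smooth body force shows that it can fail for a measurable rheology. We also prove the existence of Tikhonov minimizers. If the energy norm controls the misfit, we justify the adjoint method without regularization and show, under a density assumption, that regularized minimizers accumulate at unregularized ones.

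\subsection*{Keywords}
Coefficient-to-state operator, Fréchet differentiability, Glen's flow law, weighted Sobolev spaces, adjoint method

\section{Introduction}
Ice sheet models contain a rheology coefficient $B$ and a friction coefficient $\tau$, which are fitted to observed surface velocities. The usual algorithms linearize the coefficient-to-state operator $\cS:(B,\tau)\mapsto v$ of the $p$-Stokes equations, see \cite{Petra}. This step needs a justification because the viscosity is infinite at zero strain rate and tends to zero at large strain rates.

Schmidt \cite{Schmidt} adds a diffusion term with coefficient $\mu_0>0$ and assumes $p<5/3$ in three dimensions. Theorem 3.5 of that paper gives a Tikhonov minimizer. Theorem 4.7 gives Gâteaux differentiability of $\cS$ at bounded $H^1$ coefficients if, in addition, the viscosity is smoothed by a parameter $\delta>0$. Existence for $\mu_0=\delta=0$ and convergence for $\mu_0,\delta\to0$ are left open there.

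We prove the following statements for every $p\in(1,2)$.
\begin{itemize}
\item For all $\mu_0,\delta\ge0$, the operator $\cS$ is Gâteaux differentiable at all bounded coefficients with $\operatorname{ess\,inf}B>0$ and $\tau\geq 0$. Its boundary trace is Fréchet differentiable (Theorem \ref{Gateaux}).
\item The operator $\cS$ itself is Fréchet differentiable from $L^\infty$ into the energy space if $\delta>0$ and $\mu_0\ge0$. The same holds for $\mu_0=\delta=0$ if $B$ has vanishing mean oscillation (Theorem \ref{Frechet}, the main result).
\item For $\mu_0=\delta=0$, in three dimensions and for a suitable smooth body force, the condition on $B$ cannot be dropped (Theorem \ref{Counter}).
\end{itemize}
Theorem \ref{Existence} treats the two open questions, and Theorem \ref{Adjoint} gives the adjoint formula. For $\mu_0=0$, convergence and the adjoint formula require a misfit that is continuous on $W^{1,p}$. Letting a positive $\mu_0$ tend to zero also requires a density assumption.

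The closest result on Fréchet differentiability that we know is due to Hannukainen, Hyvönen, and Mustonen \cite{HHM}. They treat the scalar $p$-Laplace equation for all $p>1$, with Hölder continuous coefficients on $C^{1,\alpha}$ domains, and obtain a derivative with values in $H^1$. They need $\delta>0$ or a solution without critical points, and their proof rests on global Hölder estimates for the gradient. No such estimates are available in our setting. The analysis of difference quotients in weighted spaces goes back to Casas and Fernández \cite{CF}. Slawig \cite{Slawig} and Arada \cite{Arada} studied distributed control of fluids, and Arada handles $p<2$ by adding diffusion and passing to the limit. An abstract sensitivity theory for Lipschitz solution operators is given in \cite{CW}. Further borrowed techniques are credited where they are used.

Section \ref{SecStokes} fixes the equations, and Section \ref{SecTikhonov} deals with the minimization problem. Sections \ref{SecGateaux} and \ref{SecFrechet} establish Gâteaux and Fréchet differentiability. Section \ref{SecCounter} contains the counterexample and Section \ref{SecAdjoint} the adjoint equation. We close with the questions that remain open.

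\section{The $p$-Stokes equations}\label{SecStokes}
Throughout, $N\in\{2,3\}$, $1<s\le p<2$, $\mu_0,\delta\ge0$, and $\Omega\subset\R^N$ is a bounded Lipschitz domain. Its boundary consists of disjoint measurable sets $\Gamma_d,\Gamma_b,\Gamma_a$, where $|\Gamma_d|>0$ and $\Gamma_b$ is relatively open. The body force is $-\rho g\in L^\infty(\Omega)^N$. We set
\[
V_r:=\{v\in W^{1,r}(\Omega)^N;\ v|_{\Gamma_d}=0,\ (v\cdot n)|_{\Gamma_b}=0,\ \dv v=0\},\qquad
X:=\begin{cases}V_p,&\mu_0=0,\\ V_2,&\mu_0>0.\end{cases}
\]
Let $Dv$ be the symmetric gradient. By Korn's inequality, $\|v\|_{V_r}:=\|Dv\|_{L^r(\Omega)}$ is equivalent to the $W^{1,r}$ norm on $V_r$. The coefficients belong to the convex set
\[
\cU:=\{\beta=(B,\tau)\in L^\infty(\Omega)\times L^\infty(\Gamma_b);\ \operatorname{ess\,inf}B>0,\ \tau\ge0\}
\]
with norm $\|\cdot\|_\infty$. For matrices or vectors $Q$, let $S^r(Q):=(\delta^2+|Q|^2)^{(r-2)/2}Q$, with $S^r(0)=0$. The state $v\in X$ solves
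\begin{equation}\label{State}
\langle A_\beta v,\phi\rangle:=(BS^p(Dv),D\phi)+(\tau S^s(v),\phi)_{\Gamma_b}+\mu_0(\nabla v,\nabla\phi)=-(\rho g,\phi)\quad\text{for all }\phi\in X.
\end{equation}
Terms with the factor $\mu_0$ are omitted if $\mu_0=0$. We use the convention $0\cdot\infty=0$ and do not relabel subsequences.

\begin{lemma}\label{Secant}
Let $r\in(1,2]$ and $\delta+|Q|+|Q'|>0$. The linear map
\[
M(Q,Q'):=\int_0^1(S^r)'(Q+t(Q'-Q))\,dt
\]
is symmetric and satisfies $S^r(Q')-S^r(Q)=M(Q,Q')(Q'-Q)$. With $c,C>0$ depending only on $r$,
\[
c(\delta+|Q|+|Q'|)^{r-2}I\le M(Q,Q')\le C(\delta+|Q|+|Q'|)^{r-2}I.
\]
\end{lemma}
\begin{proof}
The map $(S^r)'(Q)$ is symmetric. Its eigenvalues lie between $(r-1)\omega(Q)$ and $\omega(Q):=(\delta^2+|Q|^2)^{(r-2)/2}$. The mean of $\omega$ over the segment from $Q$ to $Q'$ is comparable to $(\delta+|Q|+|Q'|)^{r-2}$, see \cite[Lemma 2.1]{AF}.
\end{proof}
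For $\delta=0$, we put $M(0,0):=0$ if $r<2$ and $M(0,0):=I$ if $r=2$. For measurable $E\subseteq\Omega$ and $0\le\lambda\in L^p(E)$, Hölder's inequality gives
\begin{equation}\label{Holder}
\|Q\|_{L^p(E)}^2\le\|\lambda\|_{L^p(E)}^{2-p}\int_E\lambda^{p-2}|Q|^2\,dx
\end{equation}
whenever the last integral is finite.

\begin{lemma}\label{Lipschitz}
For $\beta\in\cU$, equation \eqref{State} has a unique solution $\cS(\beta)\in X$. Its norm in $V_p$ is bounded uniformly for $B\ge c_1>0$, $\tau\ge0$, $\mu_0\ge0$, and bounded $\delta$. The operator $\cS$ is Lipschitz continuous from $\{\beta\in\cU;\ B\ge c_1\}$ into $X$.
\end{lemma}
\begin{proof}
(Compare \cite[Lemma 2.2]{HHM}.) Since $|S^r(Q)|\le|Q|^{r-1}$, the operator $A_\beta:X\to X^*$ is continuous. Lemma \ref{Secant} and \eqref{Holder} imply for $u\neq\phi$
\begin{equation}\label{Monotone}
\langle A_\beta u-A_\beta\phi,u-\phi\rangle\ge c(\delta+\|u\|_{V_p}+\|\phi\|_{V_p})^{p-2}\|u-\phi\|_{V_p}^2+\mu_0\|\nabla(u-\phi)\|_{L^2}^2.
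\end{equation}
The choice $\phi=0$ gives coercivity and the uniform bound, and the Browder--Minty theorem gives the unique solution. For $v=\cS(\beta)$ and $v'=\cS(\beta')$, we have $A_{\beta'}v'-A_{\beta'}v=A_\beta v-A_{\beta'}v$. Hence \eqref{Monotone} yields
\begin{equation}\label{Stability}
\|v'-v\|_X\le C\|A_\beta v-A_{\beta'}v\|_{V_p^*}\le C\|\beta-\beta'\|_\infty.\qedhere
\end{equation}
\end{proof}

\section{Existence and convergence of Tikhonov minimizers}\label{SecTikhonov}
We use the admissible set of \cite{Schmidt},
\[
W:=\{(B,\tau)\in H^1(\Omega)\times H^1(\Gamma_b);\ c_1\le B\le C_1,\ 0\le\tau\le C_2\},
\]
where $0<c_1<C_1$ and $C_2>0$. Let $v_s\in L^2(\Gamma_a)^N$ be the data and $P\in L^\infty(\Gamma_a)^{N\times N}$. For example, $P$ may be the tangential projection on the observed part of the surface and zero elsewhere. For $m\in(1,2]$ and $\epsilon_1,\epsilon_2>0$, we minimize over $W$ the cost function
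\begin{equation}\label{Cost}
f(\beta):=\frac1m\int_{\Gamma_a}|P(\cS(\beta)-v_s)|^m\,ds+\frac{\epsilon_1}2\|\nabla B\|_{L^2(\Omega)}^2+\frac{\epsilon_2}2\|\nabla\tau\|_{L^2(\Gamma_b)}^2.
\end{equation}
The problem in \cite{Schmidt} has $m=2$. The trace maps $V_p$ continuously into $L^{m^*}(\partial\Omega)^N$, where $m^*:=(N-1)p/(N-p)$. Thus $f$ is finite if
\begin{equation}\label{Trace}
\mu_0>0\qquad\text{or}\qquad m\le m^*.
\end{equation}
For $\mu_0=0$, this permits $m=2$ exactly if $p\ge2N/(N+1)$. For Glen's exponent $p=4/3$, it permits $m\le2$ in two dimensions and $m\le8/5$ in three.

\begin{lemma}\label{Continuity}
Let $\beta_k,\beta\in W$ with $\beta_k\to\beta$ almost everywhere.
\begin{enumerate}[(a)]
\item For fixed $\mu_0,\delta$, we have $\cS(\beta_k)\to\cS(\beta)$ in $X$.
\item Let $(\mu_k,\delta_k)\to(0,0)$. Assume that all $\mu_k$ vanish or that $V_2$ is dense in $V_p$. Then the states $v_k$ for $(\beta_k,\mu_k,\delta_k)$ converge in $V_p$ to the state $v$ for $(\beta,0,0)$.
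\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the first inequality in \eqref{Stability} and dominated convergence.

For (b), let $A$ and $A_k^0$ be the operators for $(\beta,0,0)$ and $(\beta_k,0,\delta_k)$. Take $\phi=v$ if all $\mu_k$ vanish, and otherwise $\phi\in V_2$ with $\|\phi-v\|_{V_p}\le1$. The equations for $v_k$ and $v$ and inequality \eqref{Monotone} give
\[
c\|v_k-\phi\|_{V_p}^2+\mu_k\|\nabla(v_k-\phi)\|_{L^2}^2\le\langle Av-A_k^0\phi,v_k-\phi\rangle-\mu_k(\nabla\phi,\nabla(v_k-\phi)).
\]
By dominated convergence, $A_k^0\phi\to A\phi$ in $V_p^*$. Young's inequality therefore yields $\limsup_k\|v_k-\phi\|_{V_p}\le C\|Av-A\phi\|_{V_p^*}$, with $C$ independent of $\phi$. Now let $\phi\to v$.
\end{proof}

\begin{theorem}\label{Existence}
\begin{enumerate}[(a)]
\item For all $\mu_0,\delta\ge0$ and $m\in(1,2]$, the function $f:W\to[0,\infty]$ attains its infimum. The infimum is finite if \eqref{Trace} holds.
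\item Let $m\le m^*$ and $(\mu_k,\delta_k)\to(0,0)$. Assume that all $\mu_k$ vanish or that $V_2$ is dense in $V_p$. Every sequence of corresponding minimizers $\beta_k$ has a subsequence that converges in $H^1(\Omega)\times H^1(\Gamma_b)$ to a minimizer for $\mu_0=\delta=0$. Along it, the states converge in $V_p$ and the minimal values converge.
\end{enumerate}
\end{theorem}
\begin{proof}
A sequence in $W$ with bounded cost has a subsequence that converges to some $\beta\in W$ weakly in $H^1$ and, by Rellich's theorem applied locally, almost everywhere.

For (a), we may assume that the infimum is finite, and apply this to a minimizing sequence. By Lemma \ref{Continuity}(a), the traces of the states converge almost everywhere along a further subsequence. Fatou's lemma and the weak lower semicontinuity of the penalty show that $\beta$ is a minimizer.

For (b), let $f_k$ and $f$ be the cost functions for $(\mu_k,\delta_k)$ and $(0,0)$. For $\beta'\in W$, Lemma \ref{Continuity}(b) gives $f_k(\beta_k)\le f_k(\beta')\to f(\beta')<\infty$. We extract a limit $\beta$ as above. The same lemma gives convergence of the states and thus of the misfits. Consequently,
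\[
f(\beta)\le\liminf_kf_k(\beta_k)\le\limsup_kf_k(\beta_k)\le f(\beta').
\]
So $\beta$ is a minimizer. The choice $\beta'=\beta$ shows that the minimal values converge. Hence the penalties converge, and the convergence in $H^1$ is strong.
\end{proof}

\begin{remark}
If all $\mu_k$ are positive and $V_2$ is not dense, the same proof gives (b) with the limit equation posed on the closure of $V_2$ in $V_p$.
\end{remark}

\section{Gâteaux differentiability without regularization}\label{SecGateaux}
We fix $\beta\in\cU$ and $v=\cS(\beta)$, and write the three terms of \eqref{State} as one integral. Let $\Xi$ be the disjoint union of the measure spaces $\Omega$, $\Gamma_b$, and, if $\mu_0>0$, a second copy of $\Omega$. On these three parts we set, respectively,
\[
\Lambda\phi:=(D\phi,\phi,\nabla\phi),\qquad r:=(p,s,2),\qquad\beta:=(B,\tau,\mu_0),\qquad S:=S^r.
\]
Then $\langle A_\beta v,\phi\rangle=\int_\Xi\beta S(\Lambda v)\cdot\Lambda\phi$. Directions $h\in L^\infty(\Omega)\times L^\infty(\Gamma_b)$ are extended by zero to the third part. We write $\|\cdot\|_\Xi$ and $(\cdot,\cdot)_\Xi$ for the norm and scalar product of $L^2(\Xi)$. Unless stated otherwise, $\Omega\subset\Xi$ means the first copy.

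Define the weight $w:=(\delta^2+|\Lambda v|^2)^{(r-2)/2}\in(0,\infty]$, which equals $1$ on the third part. Its singular set $Z:=\{w=\infty\}$ is empty for $\delta>0$. Let $R:=(\beta S'(\Lambda v))^{1/2}$ outside $Z$ and $R:=0$ on $Z$. We set
\begin{gather*}
H:=\Big\{\phi\in X;\ \int_\Xi\beta w|\Lambda\phi|^2<\infty\Big\},\\
a(\phi,\psi):=(R\Lambda\phi,R\Lambda\psi)_\Xi,\qquad\ell_h(\phi):=-\int_\Xi hS(\Lambda v)\cdot\Lambda\phi.
\end{gather*}
Every $\phi\in H$ satisfies $\beta\Lambda\phi=0$ on $Z$. The space $H$ consists of all fields of finite weighted energy. We never use density of smooth fields in it.

\begin{lemma}\label{Hilbert}
The form $a$ makes $H$ a Hilbert space that embeds continuously into $X$. For each $h$, there is a unique $z_h\in H$ with
\begin{equation}\label{Linear}
a(z_h,\phi)=\ell_h(\phi)\quad\text{for all }\phi\in H.
\end{equation}
The map $h\mapsto z_h$ is linear and bounded.
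\end{lemma}
\begin{proof}
On $H$, the number $a(\phi,\phi)$ is comparable to $\int_\Xi\beta w|\Lambda\phi|^2$. The embedding follows from \eqref{Holder} for $\mu_0=0$ and from the third part for $\mu_0>0$. A Cauchy sequence in $H$ thus converges in $X$, and by Fatou's lemma in $H$. Since $\|\ell_h\|_{V_p^*}\le C\|h\|_\infty$, the Riesz representation theorem applies.
\end{proof}

In this section and the next, we consider sequences $t_k\downarrow0$ and $h_k$ with $\|h_k\|_\infty\le1$ and $\beta+t_kh_k\in\cU$. We set
\[
v_k:=\cS(\beta+t_kh_k),\quad\zeta_k:=\frac{v_k-v}{t_k},\quad z_k:=z_{h_k},\quad R_k:=(\beta M(\Lambda v,\Lambda v_k))^{1/2}.
\]
By Lemma \ref{Lipschitz}, $(\zeta_k)$ is bounded in $X$. After passing to a subsequence, we assume that $h_k\wto^*h$ in $L^\infty$ and $\Lambda v_k\to\Lambda v$ almost everywhere. Lemma \ref{Secant} and $r\le2$ give
\begin{equation}\label{Domination}
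|R_k|^2\le C\beta w\quad\text{and}\quad R_k\to R\qquad\text{almost everywhere outside }Z.
\end{equation}
The difference of the two state equations reads
\begin{equation}\label{Quotient}
(R_k\Lambda\zeta_k,R_k\Lambda\phi)_\Xi=\ell_k(\phi):=-\int_\Xi h_kS(\Lambda v_k)\cdot\Lambda\phi\qquad\text{for }\phi\in H+\R\zeta_k.
\end{equation}
Here $\|\ell_k-\ell_{h_k}\|_{V_p^*}\to0$ because $v_k\to v$. The choice $\phi=\zeta_k$ shows that $\|R_k\Lambda\zeta_k\|_\Xi$ is finite and bounded in $k$.

Let $\lambda_k:=\delta+|Dv|+|Dv_k|$, which converges in $L^p(\Omega)$. Every $d\in H+\R\zeta_k$ has $Dd=0$ where $\lambda_k=0$. Hence \eqref{Holder} yields for such $d$
\begin{equation}\label{Coercive}
\|Dd\|_{L^p(E)}\le C\|\lambda_k\|_{L^p(E)}^{1-p/2}\|R_k\Lambda d\|_\Xi,\qquad\|d\|_X\le C\|R_k\Lambda d\|_\Xi.
\end{equation}
In particular, $(|D\zeta_k|^p)$ is equi-integrable and $D\zeta_k\to0$ in $L^p(Z\cap\Omega)$. Both statements also hold for $(z_k)$, which is bounded in $H$.

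We call a bounded sequence $(\phi_k)$ in $H$ \emph{tame} if $(\beta w|\Lambda\phi_k|^2)$ is equi-integrable on $\Xi$. Constant sequences are tame, and so are linear combinations of tame sequences.

\begin{lemma}\label{Weak}
\begin{enumerate}[(a)]
\item If $(\phi_k)$ is tame, then $\|(R_k-R)\Lambda\phi_k\|_\Xi\to0$.
\item If $d_k\wto d$ in $X$ and $\|R_k\Lambda d_k\|_\Xi$ is bounded, then $1_{\Xi\setminus Z}R_k\Lambda d_k\wto R\Lambda d$ in $L^2(\Xi)$.
\item Both $(\zeta_k)$ and $(z_k)$ converge weakly in $X$ to $z_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The integrand vanishes on $Z\cup\{\beta=0\}$. Elsewhere, $|R_k-R|^2/(\beta w)$ is bounded and tends to zero almost everywhere by \eqref{Domination}. Egorov's theorem and equi-integrability give the claim.

(b) Up to a null set, $\Xi\setminus Z$ is exhausted by sets on which $R$ is bounded and $R_k\to R$ uniformly. On each of them, $R_k\Lambda d_k\wto R\Lambda d$ in $L^1$. This identifies every weak accumulation point in $L^2$.

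(c) Let $\zeta$ be a weak accumulation point of $(\zeta_k)$. On $Z$, we have $\delta=0$ and $\Lambda v=0$, so
\[
\beta^{1/2}|\Lambda\zeta_k|\le C|\Lambda v_k|^{1-r/2}|R_k\Lambda\zeta_k|\to0\quad\text{in }L^1(Z).
\]
Thus $\beta\Lambda\zeta=0$ on $Z$. By (b), $R\Lambda\zeta\in L^2(\Xi)$. Together, these facts mean $\zeta\in H$. For fixed $\phi\in H$, parts (a) and (b) let us pass to the limit in \eqref{Quotient}. We obtain $a(\zeta,\phi)=\ell_h(\phi)$, that is, $\zeta=z_h$. Finally, $a(z_k,\phi)=\ell_{h_k}(\phi)\to\ell_h(\phi)$ shows $z_k\wto z_h$ in $H$.
\end{proof}

We understand differentiability relative to $\cU$. Gâteaux differentiability means $(\cS(\beta+th)-v)/t\to z_h$ for $t\downarrow0$ whenever $\beta+th\in\cU$ for small $t>0$. Fréchet differentiability means $\cS(\beta+h)-v-z_h=o(\|h\|_\infty)$ for $\beta+h\in\cU$. The latter holds if and only if $\zeta_k-z_k\to0$ for all sequences as above.

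\begin{theorem}\label{Gateaux}
Let $\mu_0,\delta\ge0$. At every $\beta\in\cU$, the operator $\cS:\cU\to X$ is Gâteaux differentiable with $\cS'(\beta)h=z_h$. Its trace is Fréchet differentiable as a map into $L^{m^*}(\partial\Omega)^N$ and, for $\mu_0>0$, also into $L^2(\partial\Omega)^N$.
\end{theorem}
\begin{proof}
Let $h_k=h$. Then \eqref{Quotient} and Lemma \ref{Weak}(c) give
\[
\|R_k\Lambda\zeta_k\|_\Xi^2=\ell_k(\zeta_k)\to\ell_h(z_h)=a(z_h,z_h).
\]
The numbers $(R_k\Lambda\zeta_k,R_k\Lambda z_h)_\Xi=\ell_k(z_h)$ and $\|R_k\Lambda z_h\|_\Xi^2$ have the same limit. Hence $\|R_k\Lambda(\zeta_k-z_h)\|_\Xi\to0$, and \eqref{Coercive} gives $\zeta_k\to z_h$ in $X$. The limit does not depend on the subsequence, which proves the first claim.

For general $h_k$, we have $e_k:=\zeta_k-z_k\wto0$ in $X$. The trace $V_2\to L^2(\partial\Omega)^N$ is compact, which gives the last claim. For the exponent $m^*$, we cover $\partial\Omega$ by finitely many balls $K_i$ of radius $\varrho$, such that the doubled balls have overlap bounded independently of $\varrho$. We multiply $e_k$ by cutoff functions and apply the trace inequality and Korn's second inequality on $\Omega$. As $e_k\to0$ in $L^p(\Omega)$, this gives
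\[
\|e_k\|_{L^{m^*}(\partial\Omega\cap K_i)}\le C\|De_k\|_{L^p(\Omega\cap2K_i)}+o(1)
\]
with $C$ independent of $\varrho$. Summation yields
\[
\limsup_k\|e_k\|_{L^{m^*}(\partial\Omega)}^{m^*}\le C\sup_{i,k}\|De_k\|_{L^p(\Omega\cap2K_i)}^{m^*-p}.
\]
The right-hand side tends to zero with $\varrho$, because $m^*>p$ and $(|De_k|^p)$ is equi-integrable.
\end{proof}

\section{Fréchet differentiable coefficient-to-state operator}\label{SecFrechet}
For oscillating directions $h_k$, neither $(\zeta_k)$ nor $(z_k)$ has to converge strongly. We also cannot test \eqref{Linear} with their difference, since we do not know that $\zeta_k\in H$. We overcome both problems under the condition
\begin{equation}\label{Integrable}
w\in L^q_{\rm loc}(U)\text{ for some $q>1$ and some open $U\subseteq\Omega$ with }|\Omega\setminus(U\cup Z)|=0.
\end{equation}
The proof has three steps:
\begin{itemize}
\item A solenoidal sequence can be approximately truncated and restricted to a compact set, see Lemma \ref{Localize}.
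\item Under \eqref{Integrable}, both $(\zeta_k)$ and $(z_k)$ are close to tame sequences, which we can use as test functions, see Lemma \ref{Tame} and Corollary \ref{Criterion}.
\item For $\mu_0=\delta=0$, condition \eqref{Integrable} holds if $B$ has vanishing mean oscillation, see Lemmas \ref{Decay} and \ref{Negative}.
\end{itemize}
Let $\cD:=D$ if $\mu_0=0$ and $\cD:=\nabla$ if $\mu_0>0$. We write $\xi\odot\xi':=(\xi\otimes\xi'+\xi'\otimes\xi)/2$.

\begin{lemma}\label{Localize}
Assume \eqref{Integrable}. Let $E\subset U$ be compact with $w\in L^\infty(E)$, and let $\varepsilon,\sigma>0$. Let $u_k\wto0$ in $V_p$ with $(\cD u_k)$ bounded in $L^2(E)$. Along a subsequence, there are a tame sequence $y_k\wto0$ in $X$ with supports in a compact subset of $U$, and sets $G_k\subseteq E$ with $|E\setminus G_k|\le\sigma$, such that
\begin{equation}\label{LocalEstimate}
\limsup_k\int_\Omega(1+w)|\cD y_k-1_{G_k}\cD u_k|^2\,dx\le\varepsilon^2.
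\end{equation}
\end{lemma}
\begin{proof}
(Truncating and then projecting is the method of the decomposition lemmas in \cite{FMP,FM}. We combine it with the restriction to $E$ and with the weight.)

We regard $\Omega$ as a subset of a large flat torus $\mathbb T$, on which all norms in this proof are taken. Let $\Pi$ be the orthogonal projection in $L^2$ onto $\{\cD y;\ y\in H^1(\mathbb T)^N,\ \dv y=0\}$. Its Fourier symbol at $\xi\neq0$ is the projection onto $\{\xi'\odot\xi;\ \xi'\perp\xi\}$ or $\{\xi'\otimes\xi;\ \xi'\perp\xi\}$, respectively. The symbol is smooth and homogeneous of degree zero. By Mikhlin's theorem, $\Pi$ is bounded on $L^t$ for $1<t<\infty$. Subtracting $\nabla\Delta^{-1}\dv y$ from $y$ shows $\|(I-\Pi)\cD y\|_{L^p}\le C\|\dv y\|_{L^p}$ for all $y\in W^{1,p}(\mathbb T)^N$.

For $\eta\in C_c^\infty(\Omega)$, the choice $y=\eta u_k$ gives
\[
\|(I-\Pi)(\eta\cD u_k)\|_{L^p}\le C_\eta\|u_k\|_{L^p(\Omega)}\to0.
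\]
Set $F_k:=1_E\cD u_k$ and fix $p_0\in(1,p)$. We approximate $1_E$ by such functions $\eta$ in $L^{pp_0/(p-p_0)}$ and obtain
\begin{equation}\label{Commutator}
(I-\Pi)F_k\to0\quad\text{in }L^{p_0}.
\end{equation}

For $i\in\mathbb N$, let $F_k^i:=F_k1_{\{|F_k|\le i\}}$. Along a diagonal subsequence, $F_k^i\wto^*F^i$ in $L^\infty$ and $\|F_k^i\|_{L^2}^2\to\alpha_i$ for each $i$. The numbers $\alpha_i$ increase to a finite limit $\alpha_\infty$. Choose $\gamma>0$ with $8\gamma^2\|1+w\|_{L^\infty(E)}\le\varepsilon^2$. Then fix $i$ so large that $\alpha_\infty-\alpha_i\le\gamma^2$ and that $G_k:=E\cap\{|F_k|\le i\}$ satisfies $|E\setminus G_k|\le\sigma$ for all $k$. Note that $F_k^i=1_{G_k}\cD u_k$. For $j>i$, we have
\begin{equation}\label{Tails}
\lim_k\|F_k^j-F_k^i\|_{L^2}^2=\alpha_j-\alpha_i\le\gamma^2,\qquad\sup_k\|F_k-F_k^j\|_{L^{p_0}}^{p_0}\le Cj^{p_0-2}.
\end{equation}
As $F_k\wto0$, it follows that $F^j\to0$ in $L^{p_0}$ and $\|F^j-F^i\|_{L^2}\le\gamma$. Hence $\|F^i\|_{L^2}\le\gamma$.

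The sequence $Y_k:=(I-\Pi)F_k^i$ is bounded in every $L^t$, $t<\infty$, and
\[
\|Y_k\|_{L^2}^2=(F_k^i,(I-\Pi)F_k)-(Y_k,F_k^j-F_k^i)-(Y_k,F_k-F_k^j).
\]
We let first $k$ and then $j$ tend to infinity. By \eqref{Commutator} and \eqref{Tails}, $\limsup_k\|Y_k\|_{L^2}\le\gamma$. Let $\hat y_k$ be the solenoidal field of mean zero with $\cD\hat y_k=\Pi(F_k^i-F^i)$. We have shown that
\[
\hat y_k\wto0\text{ in }W^{1,t}(\mathbb T)^N\text{ for all }t<\infty,\qquad\limsup_k\|\cD\hat y_k-F_k^i\|_{L^2}\le2\gamma.
\]

It remains to cut off $\hat y_k$. The skew-symmetric field $\Psi_k:=\Delta^{-1}(\nabla\hat y_k-\nabla\hat y_k^T)$ satisfies $\dv\Psi_k=\hat y_k$, and $\Psi_k\to0$ in $C^1$ by compact embedding. Let $\eta\in C_c^\infty(U)$ with $1_E\le\eta\le1$, and set $y_k:=\dv(\eta\Psi_k)$. These fields are solenoidal and converge weakly to zero in every $W^{1,t}$, $t<\infty$. They form a tame sequence because $w\in L^q(\supp\eta)$. Moreover, $\cD y_k-\eta\cD\hat y_k\to0$ uniformly. Therefore the left-hand side of \eqref{LocalEstimate} is at most
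\[
4\gamma^2\|1+w\|_{L^\infty(E)}+\|1+w\|_{L^q(\supp\eta\setminus E)}\sup_k\|\cD\hat y_k\|_{L^{2q'}}^2.
\]
Since $E$ is compact, we can shrink $\supp\eta$ until the second term is at most $\varepsilon^2/2$.
\end{proof}

\begin{lemma}\label{Tame}
Assume \eqref{Integrable} and let $\varepsilon\in(0,1)$. Along a subsequence, there are tame sequences $(\phi_k)$ and $(\tilde\phi_k)$ with
\[
\limsup_k\big(\|R_k\Lambda(\zeta_k-\phi_k)\|_\Xi^2+\|R\Lambda(z_k-\tilde\phi_k)\|_\Xi^2\big)\le C\varepsilon,
\]
where $C$ does not depend on $\varepsilon$.
\end{lemma}
\begin{proof}
Let $u_k:=\zeta_k-z_h$. Then $u_k\wto0$ in $X$, and $\|R_k\Lambda u_k\|_\Xi$ is bounded. By \eqref{Coercive}, $Du_k\to0$ in $L^p(Z\cap\Omega)$, and there is $\sigma>0$ with $\|Du_k\|_{L^p(G)}\le\varepsilon$ for all $k$ whenever $|G|\le2\sigma$. Choose a compact set $E\subset U$ with $|U\setminus E|\le\sigma$ on which $w$ and $\sup_k\lambda_k$ are bounded. This is possible because both are finite almost everywhere in $U$. We have $R_k\ge cI$ on $E$, so $(\cD u_k)$ is bounded in $L^2(E)$.

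We take $y_k$ and $G_k$ from Lemma \ref{Localize} and set
\[
\phi_k:=z_h+y_k,\qquad d_k:=\zeta_k-\phi_k=u_k-y_k.
\]
Let $\chi_k$ be the indicator function of $G_k$ on each copy of $\Omega$ in $\Xi$, extended by zero to $\Gamma_b$. By \eqref{Domination} and \eqref{LocalEstimate}, we have for large $k$
\[
R_k\Lambda y_k=\chi_kR_k\Lambda u_k+O(\varepsilon),\qquad R_k\Lambda d_k=(1-\chi_k)R_k\Lambda u_k+O(\varepsilon)\qquad\text{in }L^2(\Xi).
\]
Equation \eqref{Quotient} with the test function $d_k$ gives
\[
\|R_k\Lambda d_k\|_\Xi^2=\ell_k(d_k)-(R_k\Lambda z_h,R_k\Lambda d_k)_\Xi-(R_k\Lambda y_k,R_k\Lambda d_k)_\Xi.
\]
The third term is $O(\varepsilon)$ because $\chi_k(1-\chi_k)=0$. The second tends to zero by Lemma \ref{Weak}(a) and (b), as $d_k\wto0$. For the first term, we use $|\Omega\setminus(G_k\cup Z)|\le2\sigma$ and find for large $k$
\[
|\ell_k(d_k)|\le C\|Dd_k\|_{L^p(\Omega)}\le C\|Du_k\|_{L^p(\Omega\setminus G_k)}+C\varepsilon\le C\varepsilon.
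\]
This proves the estimate for $\zeta_k$. To obtain $\tilde\phi_k$, we repeat the argument with $z_k,R,\ell_{h_k}$ in place of $\zeta_k,R_k,\ell_k$ and with \eqref{Linear} in place of \eqref{Quotient}. The second term then tends to zero because $d_k\wto0$ in $H$.
\end{proof}

\begin{corollary}\label{Criterion}
Let $\mu_0,\delta\ge0$. If \eqref{Integrable} holds, then $\cS:\cU\to X$ is Fréchet differentiable at $\beta$.
\end{corollary}
\begin{proof}
Otherwise, there are sequences as above with $\inf_k\|\zeta_k-z_k\|_X>0$. We apply Lemma \ref{Tame}. The sequence $\psi_k:=\phi_k-\tilde\phi_k$ is tame, and it is admissible in both \eqref{Linear} and \eqref{Quotient}. With Lemma \ref{Weak}(a), we get
\begin{align*}
\|R\Lambda\psi_k\|_\Xi^2&=(R_k\Lambda\phi_k,R_k\Lambda\psi_k)_\Xi-(R\Lambda\tilde\phi_k,R\Lambda\psi_k)_\Xi+o(1)\\
&\le\ell_k(\psi_k)-\ell_{h_k}(\psi_k)+C\sqrt\varepsilon\,\|R\Lambda\psi_k\|_\Xi+o(1).
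\end{align*}
Since $\ell_k-\ell_{h_k}\to0$ in $V_p^*$, it follows that $\limsup_k\|\psi_k\|_H\le C\sqrt\varepsilon$. Now write
\[
\zeta_k-z_k=(\zeta_k-\phi_k)+\psi_k+(\tilde\phi_k-z_k).
\]
Inequality \eqref{Coercive} and Lemma \ref{Hilbert} give $\limsup_k\|\zeta_k-z_k\|_X\le C\sqrt\varepsilon$. This is a contradiction for small $\varepsilon$.
\end{proof}

We now verify \eqref{Integrable} for $\mu_0=\delta=0$, where $w=|Dv|^{p-2}$ on $\Omega$. Let $\cV(Q):=S^{1+p/2}(Q)=|Q|^{(p-2)/2}Q$. By Lemma \ref{Secant}, we have up to constants
\begin{equation}\label{Vmap}
|\cV(Q)-\cV(Q')|^2\approx(|Q|+|Q'|)^{p-2}|Q-Q'|^2\approx(S^p(Q)-S^p(Q')):(Q-Q').
\end{equation}
We write $\mean{\cdot}{K}$ for the mean over $K$, and $\theta K$ for the concentric ball with $\theta$ times the radius of a ball $K$. We need a result of Diening and Kaplický \cite{DK}, which holds in every dimension and is restated in \cite[Theorem 3.7]{DKS}. Let $K$ be a ball of radius $\varrho$. Let $u\in W^{1,p}(K)^N$ be solenoidal with $(S^p(Du),D\phi)=0$ for all solenoidal $\phi\in W_0^{1,p}(K)^N$. Then
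\begin{equation}\label{Caccioppoli}
\varrho^2\mean{|\nabla\cV(Du)|^2}{K/2}\le C\mean{|\cV(Du)-\mean{\cV(Du)}{K}|^2}{K}.
\end{equation}
For balls $K\subseteq\Omega$, we set
\[
\av(K):=|\mean{\cV(Dv)}{K}|,\qquad\ex(K):=\mean{|\cV(Dv)-\mean{\cV(Dv)}{K}|^2}{K}^{1/2}.
\]

\begin{lemma}\label{Decay}
Let $\mu_0=\delta=0$. There are $\theta\in(0,1/16)$ and $\varepsilon_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0]$ there is $\kappa>0$ with the following property. If a ball $K\subseteq\Omega$ of radius $\varrho$ satisfies $\av(K)>0$ and
\begin{equation}\label{Small}
\ex(K)\le\varepsilon\av(K),\qquad\varrho\|\rho g\|_{L^\infty}\le\kappa\av(K)^{2/p'},\qquad\mean{|B-\mean BK|}{K}\le\kappa,
\end{equation}
then $\av(\theta K)\ge\av(K)/2$ and $\ex(\theta K)\le\varepsilon\av(\theta K)$.
\end{lemma}
\begin{proof}
(This is a comparison argument from partial regularity theory. Keeping a normalized excess small, instead of proving its decay, follows Foss and Mingione \cite{FoM}.)

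Let $K_t$ be the ball of radius $t$ around zero. By scaling, we may assume that $K=K_1$ and $\mean{\cV(Dv)}{K}=\cV(Q)$ with $|Q|=1$, and that the force is bounded by $\kappa\le1$. The matrix $Q$ is symmetric and trace-free. We take $\varepsilon_0\le1$, so that $\|Dv\|_{L^p(K_1)}\le C$. The constants $C$ depend only on $p$, $N$, and the bounds for $B$.

First, we show higher integrability. Let $2K'\subseteq K_1$, let $\eta$ be a standard cutoff function between $K'$ and $2K'$, and let $\bar v$ be $v$ minus its best approximation in $L^p(2K')$ by a rigid motion. We test \eqref{State} with $\eta\bar v$ minus the Bogovski\u{\i} correction of $\nabla\eta\cdot\bar v$ on $2K'$. The inequalities of Young, Sobolev, and Korn give, for some $p_0\in(1,p)$ and all $\sigma>0$,
\[
\mean{|Dv|^p}{K'}\le\sigma\mean{|Dv|^p}{2K'}+C_\sigma\mean{|Dv|^{p_0}}{2K'}^{p/p_0}+C_\sigma.
\]
Gehring's lemma \cite[Chapter V, Proposition 1.1]{Giaquinta} yields $\|Dv\|_{L^{p_1}(K_{1/2})}\le C$ for some $p_1>p$.

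Next, we freeze the coefficient. Let $u$ minimize $\|Du\|_{L^p(K_{1/2})}$ among the solenoidal fields with the boundary values of $v$. Testing both equations with $v-u$ and using \eqref{Vmap}, we obtain
\[
\|\cV(Dv)-\cV(Du)\|_{L^2(K_{1/2})}^2\le C\int_{K_{1/2}}|B-\mean BK|\,|Dv|^{p-1}|D(v-u)|\,dx+C\kappa.
\]
By Hölder's inequality and the higher integrability, the right-hand side is at most a constant times a positive power of $\kappa$. We choose $\kappa$ such that it is at most $\varepsilon^4$. Then $\Theta:=|\cV(Du)-\cV(Q)|$ satisfies $\|\Theta\|_{L^2(K_{1/2})}\le C\varepsilon$. Inequality \eqref{Caccioppoli} on $K_{1/4}$ and the embedding $H^1\hookrightarrow L^4$ give $\|\Theta\|_{L^4(K_{1/8})}\le C\varepsilon$.

Finally, we linearize. By \eqref{Vmap}, $\Theta^2\approx\min\{|Du-Q|^2,|Du-Q|^p\}$. Hence
\[
|Du-Q|\le C(\Theta+\Theta^2),\qquad|S^p(Du)-S^p(Q)-(S^p)'(Q)(Du-Q)|\le C\Theta^2.
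\]
So $\tilde u:=u-Qx$ is a solenoidal field in $H^1(K_{1/8})^N$ with $\|D\tilde u\|_{L^2(K_{1/8})}\le C\varepsilon$. It solves the linear Stokes system with the constant elliptic tensor $(S^p)'(Q)$. The right-hand side is the divergence of a field with $L^2$ norm at most $C\varepsilon^2$. Let $u'$ solve the homogeneous system on $K_{1/8}$ with the boundary values of $\tilde u$. The energy estimate and the interior estimates for constant coefficients give
\[
\|D(\tilde u-u')\|_{L^2(K_{1/8})}\le C\varepsilon^2,\qquad\|Du'\|_{C^1(K_{1/16})}\le C\varepsilon.
\]
For small $\varepsilon_0$, the matrix $Q':=Q+Du'(0)$ has $|Q'|\ge1/2$, so that $|\cV(Du)-\cV(Q')|\le C|Du-Q'|$. Altogether,
\[
\ex(\theta K)\le\mean{|\cV(Dv)-\cV(Q')|^2}{\theta K}^{1/2}\le C\theta\varepsilon+C\theta^{-N/2}\varepsilon^2,\qquad|\av(\theta K)-1|\le\theta^{-N/2}\varepsilon.
\]
We choose first $\theta$ and then $\varepsilon_0$ such that these bounds are at most $\varepsilon/2$ and $1/2$.
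\end{proof}

We write $B\in\mathrm{VMO}_{\rm loc}(\Omega')$ if $\mean{|B-\mean BK|}{K}$ tends to zero with the radius of $K$, uniformly for the balls $K$ in any compact subset of $\Omega'$.

\begin{lemma}\label{Negative}
Let $\mu_0=\delta=0$ and $B\in\mathrm{VMO}_{\rm loc}(\Omega')$ for an open set $\Omega'\subseteq\Omega$ of full measure. Almost every point of $\{Dv\ne0\}$ has a neighborhood on which $|Dv|^{-p}$ is integrable. Thus \eqref{Integrable} holds with $q=p/(2-p)$.
\end{lemma}
\begin{proof}
Let $x_0\in\Omega'$ be an $L^2$ Lebesgue point of $\cV(Dv)$ with nonzero value. Let $\varepsilon\le\varepsilon_0$, to be fixed below in terms of $\theta$ and $N$. For small $\varrho$, the first two inequalities in \eqref{Small} are strict for $K_\varrho(x_0)$, and the third holds for all balls in $K_{2\varrho}(x_0)$. By continuity, there is a cube $T_0$ around $x_0$ of diameter less than $\varrho$ such that Lemma \ref{Decay} applies to $K_\varrho(x)$ for all $x\in T_0$. Because $2^{2/p'}\theta\le1$, its hypotheses pass from $K$ to $\theta K$. So they hold for all balls $\theta^jK_\varrho(x)$.

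Let $G:=|\cV(Dv)|$, and let $T\subseteq T_0$ be a cube with center $x$. Let $K$ be the smallest of the balls $\theta^jK_\varrho(x)$ that contains $T$. Then $\mean{|G-\av(K)|}{T}\le C(\theta,N)\varepsilon\av(K)$. For sufficiently small $\varepsilon$, this implies
\begin{equation}\label{GR}
\mean GT>0,\qquad\mean{|G-\mean GT|}{T}\le\mean GT/64.
\end{equation}

We finish with the stopping time argument of John and Nirenberg \cite{JN}. In a cube $T$, select the maximal dyadic subcubes $T'$ with $\mean G{T'}<\mean GT/2$. Outside them, $G\ge\mean GT/2$ almost everywhere. By \eqref{GR}, their total measure is at most $|T|/32$. Applying \eqref{GR} to the parent of $T'$ gives
\[
\mean G{T'}\ge(1-2^N/64)\mean GT/2\ge\mean GT/4.
\]
We start with $T_0$ and repeat the selection in every selected cube. This yields
\[
|\{x\in T_0;\ G<4^{-j}\mean G{T_0}\}|\le32^{-j}|T_0|\quad\text{for all }j\in\mathbb N.
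\]
Hence $G^{-2}=|Dv|^{-p}=w^{p/(2-p)}$ is integrable on $T_0$. Let $U$ be the union of the interiors of all these cubes $T_0$.
\end{proof}

\begin{theorem}\label{Frechet}
Let $\beta=(B,\tau)\in\cU$. Assume one of the following conditions:
\begin{enumerate}[(a)]
\item $\delta>0$ and $\mu_0\ge0$,
\item $\delta=\mu_0=0$ and $B\in\mathrm{VMO}_{\rm loc}(\Omega')$ for an open set $\Omega'\subseteq\Omega$ of full measure.
\end{enumerate}
Then $\cS:\cU\to X$ is Fréchet differentiable at $\beta$. That is, with $z_h$ from \eqref{Linear},
\[
\|\cS(\beta+h)-\cS(\beta)-z_h\|_X=o(\|h\|_\infty)\qquad\text{for }h\to0,\ \beta+h\in\cU.
\]
The condition on $B$ in (b) holds if $B$ is continuous outside a closed null set. For $N=2$, it holds for all $\beta\in W$.
\end{theorem}
\begin{proof}
In case (a), $w$ is bounded. In case (b), Lemma \ref{Negative} applies. So \eqref{Integrable} holds in both cases, and Corollary \ref{Criterion} gives the differentiability. Continuous functions lie in $\mathrm{VMO}_{\rm loc}$. For $N=2$, Poincaré's inequality gives $\mean{|B-\mean BK|}{K}\le C\|\nabla B\|_{L^2(K)}$, which proves the last statement.
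\end{proof}

\section{A rheology without Fréchet derivative}\label{SecCounter}
In this section, $N=3$ and $\mu_0=\delta=0$. We construct a swirling flow whose strain rate vanishes to high order on many circles. In the linearized problem, these circles act as inextensible fibers. They do not constrain the nonlinear response to a rapidly oscillating perturbation in the same way. Effects of thin, stiff fibers are well known in homogenization, see \cite{BB}.

\begin{lemma}\label{Block}
Let $e:=(0,1)$. There are a Lipschitz function $u^*$ on $\R^2$ and a measurable function $\gamma^*$, bounded between positive constants, with
\begin{gather*}
\dv(\gamma^*|\nabla u^*|^{p-2}\nabla u^*)=0\text{ in }\R^2,\qquad u^*=y\cdot e\text{ and }\gamma^*=1\text{ for }|y|>1,\\
|\nabla u^*|^{p-2}\ge c\,32^i\quad\text{for almost all }|y|<4^{-i}\text{ and all }i\in\mathbb N.
\end{gather*}
\end{lemma}
\begin{proof}
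(We nest the neutral coated inclusions of Hashin and Shtrikman \cite{HS}.) We construct a potential $u$ and a solenoidal flux $J$ that is a positive multiple of $\nabla u$. Let $u=y\cdot e$ and $J=e$ for $|y|>1$. For $\alpha\in(4/5,4/3)$ and $1/2<|y|<1$, set
\[
u:=\big(\alpha+(1-\alpha)|y|^{-2}\big)\,y\cdot e,\qquad J:=\frac{\nabla u}{2\alpha-1}.
\]
For $|y|<1/2$, set $u:=k(\alpha)\,y\cdot e$ and $J:=j(\alpha)e$, where
\[
k(\alpha):=4-3\alpha\in(0,8/5),\qquad j(\alpha):=\frac{5\alpha-4}{2\alpha-1}>0.
\]
The function $u$ is harmonic in each part, and $u$ and the normal component of $J$ are continuous across both circles. Thus $\dv J=0$. On the annulus, $|\nabla u|$ is bounded away from zero because both functions $\alpha\pm(1-\alpha)|y|^{-2}$ are.

Choose $\alpha_1$ with $(8k(\alpha_1)/5)^{p-2}\ge32$. The function $j/k^{p-1}$ takes every positive value. So there is $\alpha_2$ with $j(\alpha_1)j(\alpha_2)=\kappa^{p-1}$, where $\kappa:=k(\alpha_1)k(\alpha_2)$. We have $\kappa^{p-2}\ge32$, and in particular $\kappa<1$.

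We use the construction with $\alpha_1$. In its inner disc, we insert the construction with $\alpha_2$ at half the size, with gradient multiplied by $k(\alpha_1)$ and flux multiplied by $j(\alpha_1)$. For $|y|<1/4$, we then have $u=\kappa\,y\cdot e$ and $J=\kappa^{p-1}e$. There we redefine $u$ and $J$ recursively by
\[
u(y)=\frac\kappa4u(4y),\qquad J(y)=\kappa^{p-1}J(4y).
\]
The transmission conditions remain valid. As $J$ is bounded, it is solenoidal across the origin too. Let $u^*$ be the resulting potential and $\gamma^*:=|J|/|\nabla u^*|^{p-1}$. Then $\gamma^*(y)=\gamma^*(4y)$ for $|y|<1/4$, and $|\nabla u^*|\le C\kappa^i$ for $|y|<4^{-i}$. This gives all claims.
\end{proof}

Assume $0\in\Omega$. We use cylindrical coordinates $(r,\varphi,x_3)$ with unit vectors $e_r,e_\varphi,e_3$, and we write $y=(r,x_3)$. For a set $F$ in the half-plane $r>0$, let $\hat F$ be its solid of revolution.

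\begin{lemma}\label{Fibers}
There are $B\in L^\infty(\Omega)$ with positive lower bound, $\rho g\in C_c^\infty(\Omega)^3$, and a set $\hat F\subset\Omega$ of positive measure and positive distance from the axis with the following property. For every admissible $\tau$, the state $v=\cS(B,\tau)$ and all $z\in H$ satisfy
\[
Dv=r\,e_\varphi\odot e_3\quad\text{and}\quad(Dz)e_\varphi\cdot e_\varphi=0\qquad\text{almost everywhere in }\hat F.
\]
\end{lemma}
\begin{proof}
We begin with a background potential. Let $O$ be a disc with closure in $\{r>0\}$ and $\hat O\Subset\Omega$. Take a smooth convex body in $O$ whose boundary contains a segment with constant $x_3$. Let $\psi$ be its gauge function with respect to an interior point. Let $0\le\chi\in C_c^\infty(0,1)$ be a positive constant on some interval, and let $u_0$ be a multiple of $\int_{\psi(y)}^\infty\chi(t)^{1/(p-1)}\,dt$. Then $u_0$ is Lipschitz with compact support in $O$, and $J_0:=|\nabla u_0|^{p-2}\nabla u_0\in C_c^\infty(O)^2$. For a suitable multiple, $\nabla u_0=e$ on a square $T\Subset O$.

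Next, we place disjoint closed discs in $T$ in generations $i=1,2,\dots$. Let $\nu_i:=\pi4^{-i-1}16^{-3i}$. Divide $T$ into congruent square cells of side $l_i\le\nu_i/i$. Call a cell free if it meets no disc of an earlier generation. We take $l_i$ so small that the free cells cover the complement of these finitely many discs in $T$ up to measure $1/i$. In each free cell, we place the concentric disc of radius $2^{-i-1}l_i$. All discs together have area at most $\pi|T|/12$. So their complement $F$ in $T$ has positive measure.

On a disc with center $y_0$ and radius $\varrho$, set
\[
u(y):=u_0(y_0)+\varrho u^*((y-y_0)/\varrho),\qquad\gamma(y):=\gamma^*((y-y_0)/\varrho).
\]
Elsewhere, let $u:=u_0$ and $\gamma:=1$. Then $u$ is Lipschitz and $\nabla u=e$ almost everywhere in $F$. For $J:=\gamma|\nabla u|^{p-2}\nabla u$, the difference $J-J_0$ is a sum of uniformly bounded solenoidal fields with disjoint supports. Hence $\dv J=\dv J_0$. On $\hat O$, we define
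\[
v:=r\,u(y)e_\varphi,\qquad B:=2^{(p-2)/2}r^{-p-1}\gamma(y),\qquad\rho g:=\frac{\dv_yJ_0}{2r^2}e_\varphi,
\]
and we extend these functions by $0$, $1$, and $0$. We identify vectors in the $y$-plane with combinations of $e_r$ and $e_3$. Then $\dv v=0$, $Dv=r\,e_\varphi\odot\nabla u$, and $BS^p(Dv)=r^{-2}e_\varphi\odot J$. For smooth $\phi$, the derivatives with respect to $\varphi$ integrate to zero, and we get
\[
(BS^p(Dv),D\phi)=\frac12\int_0^{2\pi}\!\!\int_OJ\cdot\nabla_y\Big(\frac{\phi\cdot e_\varphi}r\Big)dy\,d\varphi=-(\rho g,\phi).
\]
This extends to $\phi\in W^{1,p}(\Omega)^3$ by density. Since $v$ vanishes near $\partial\Omega$, it is the state for every $\tau$.

Now let $z\in H$, and let $\eta$ be a trigonometric monomial. The function
\[
G(y):=\int_0^{2\pi}r\,(Dz)e_\varphi\cdot e_\varphi\,\eta(\varphi)\,d\varphi=\int_0^{2\pi}(z\cdot e_r\,\eta-z\cdot e_\varphi\,\eta')\,d\varphi
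\]
belongs to $W^{1,1}(T)$ by the second expression. By the first, $\int_T|\nabla u|^{p-2}G^2\,dy<\infty$. Each free cell $T'$ of generation $i$ contains the concentric disc $K'$ of radius $4^{-3i}2^{-i-1}l_i$. We have $|K'|=\nu_i|T'|$ and, by Lemma \ref{Block}, $|\nabla u|^{p-2}\ge c\,32^{3i}\ge c'2^i/\nu_i$ on $K'$. Poincaré's inequality gives
\[
\int_{T'}|G|\,dy\le\frac1{\nu_i}\int_{K'}|G|\,dy+\frac{Cl_i}{\nu_i}\int_{T'}|\nabla G|\,dy.
\]
We sum over the free cells. The discs $K'$ have total area at most $\nu_i|T|$, so the Cauchy--Schwarz inequality bounds the sum by
\[
C2^{-i/2}\Big(\int_T|\nabla u|^{p-2}G^2\,dy\Big)^{1/2}+\frac Ci\|\nabla G\|_{L^1(T)}.
\]
The free cells cover $F$ up to measure $1/i$. Letting $i\to\infty$, we find $G=0$ almost everywhere in $F$. As $\eta$ was arbitrary, the claim follows.
\end{proof}

\begin{theorem}\label{Counter}
Let $N=3$ and $\mu_0=\delta=0$. For every $p\in(1,2)$ and every domain as in Section \ref{SecStokes}, there are $\rho g\in C_c^\infty(\Omega)^3$ and $\beta\in\cU$ such that $\cS:\cU\to V_p$ is not Fréchet differentiable at $\beta$.
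\end{theorem}
\begin{proof}
(We compute the response to a laminate with oscillating test functions, as in \cite{Tartar}.) We take the data of Lemma \ref{Fibers}. Let $\xi:=(e_1+e_3)/\sqrt2$, $\omega_k(x):=\cos(k\,\xi\cdot x)$, and $h_k:=(\omega_kB,0)$. For fixed $t\in(0,1/2)$, set
\[
v_k:=\cS(\beta+th_k),\qquad\zeta_k:=\frac{v_k-v}t,\qquad\Sigma_k:=\frac Bt\big((1+t\omega_k)S^p(Dv_k)-S^p(Dv)\big).
\]
By Lemma \ref{Lipschitz}, $\zeta_k$ is bounded in $V_p$ uniformly in $k$ and $t$. Let $L:=\{\xi'\odot\xi;\ \xi'\perp\xi\}$. The orthogonal projection of a symmetric matrix $Q$ onto $L$ is
\[
\Pi_LQ=2\big(Q\xi-(Q\xi\cdot\xi)\xi\big)\odot\xi.
\]

Along a subsequence, $\omega_k\nabla\zeta_k$ converges weakly in $L^p$. We have $\omega_k\zeta_k\wto0$, because $(\zeta_k)$ is precompact in $L^p$. For $\xi'\perp\xi$, it follows that $\omega_k\partial_{\xi'}\zeta_k=\partial_{\xi'}(\omega_k\zeta_k)\wto0$. The weak limit of $\omega_k\nabla\zeta_k$ thus vanishes on $\xi^\perp$, and it is trace-free. Hence $\omega_kD\zeta_k\wto E$ with $E(x)\in L$ almost everywhere.

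The fields $\Sigma_k$ are bounded in $L^{p'}$ for fixed $t$, and $(\Sigma_k,D\phi)=0$ for all $\phi\in V_p$. For $\eta\in C_c^\infty(\Omega)$ and $\xi'\perp\xi$, we use the solenoidal test functions
\[
\phi_k:=-k^{-2}\dv\big(\eta\,\omega_k(\xi'\otimes\xi-\xi\otimes\xi')\big),\qquad D\phi_k=\eta\,\omega_k\,\xi'\odot\xi+O(1/k).
\]
They show that $\Pi_L(\omega_k\Sigma_k)\wto0$ in $L^{p'}$.

On $\hat F$, the norm of $Q:=Dv=r\,e_\varphi\odot e_3$ lies between positive constants. There the first-order Taylor remainder of $S^p$ at $Q$ with increment $Q'$ is at most $C\min\{|Q'|^2,|Q'|\}\le C|Q'|^p$. Also, $|S^p(Q+Q')-S^p(Q)|\le C|Q'|$. This gives
\[
|B^{-1}\Sigma_k-(S^p)'(Q)D\zeta_k-\omega_kS^p(Q)|\le Ct^{p-1}|D\zeta_k|^p+Ct|D\zeta_k|\quad\text{on }\hat F.
\]
We multiply by $\omega_k$, apply $\Pi_L$, and use $\omega_k^2\wto^*1/2$. By weak lower semicontinuity,
\[
\big\|\Pi_L\big((S^p)'(Q)E+\tfrac12S^p(Q)\big)\big\|_{L^1(\hat F)}\le Ct^{p-1},
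\]
with $C$ independent of $t$. The map $\Pi_L(S^p)'(Q)$ is uniformly positive definite on $L$. The expression inside the norm vanishes if $E$ is replaced by
\[
E^*:=-\frac{\Pi_LQ}{2\big(1+(p-2)|\Pi_LQ|^2/|Q|^2\big)}.
\]
Therefore $\|E-E^*\|_{L^1(\hat F)}\le Ct^{p-1}$. The formula for $\Pi_L$ gives
\[
(\Pi_LQ)e_\varphi\cdot e_\varphi=-\frac r2\sin\varphi\cos^2\varphi,
\]
so $c_0:=\|E^*e_\varphi\cdot e_\varphi\|_{L^1(\hat F)}>0$. On the other hand, $(Dz_{h_k})e_\varphi\cdot e_\varphi=0$ on $\hat F$ by Lemma \ref{Fibers}. Since $|\omega_k|\le1$, we conclude
\[
\liminf_k\frac1t\big\|D\big(\cS(\beta+th_k)-v-z_{th_k}\big)\big\|_{L^1(\hat F)}\ge\|Ee_\varphi\cdot e_\varphi\|_{L^1(\hat F)}\ge c_0-Ct^{p-1}.
\]
As $\|th_k\|_\infty\le t\|B\|_{L^\infty}$ and $t$ is arbitrarily small, $h\mapsto z_h$ is not a Fréchet derivative. By Theorem \ref{Gateaux}, there is no other candidate.
\end{proof}

\section{Adjoint equation}\label{SecAdjoint}
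The cost function sees only the trace of the state. It is therefore not affected by Theorem \ref{Counter}, and we need no condition on the oscillation of $B$ here. For $\beta\in W$ and $v=\cS(\beta)$, the adjoint state $\lambda\in H$ is defined by
\begin{equation}\label{AdjointEq}
a(\lambda,\phi)=-\int_{\Gamma_a}|P(v-v_s)|^{m-2}P(v-v_s)\cdot P\phi\,ds\quad\text{for all }\phi\in H.
\end{equation}
For $\delta=0$, the condition $\lambda\in H$ includes $D\lambda=0$ where $Dv=0$. It also includes $\lambda=0$ on the part of $\Gamma_b$ where $v=0$ and $\tau>0$.

\begin{theorem}\label{Adjoint}
Let $\mu_0,\delta\ge0$ and assume \eqref{Trace}. For every $\beta\in W$, equation \eqref{AdjointEq} has a unique solution. The cost function is Fréchet differentiable relative to $W$ in the norm of $H^1\cap L^\infty$, with
\[
f'(\beta)(b,\vartheta)=(bS^p(Dv),D\lambda)+(\vartheta S^s(v),\lambda)_{\Gamma_b}+\epsilon_1(\nabla B,\nabla b)+\epsilon_2(\nabla\tau,\nabla\vartheta)_{\Gamma_b}.
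\]
Every local minimizer $\beta$ satisfies $f'(\beta)(\beta'-\beta)\ge0$ for all $\beta'\in W$.
\end{theorem}
\begin{proof}
By \eqref{Trace}, the right-hand side of \eqref{AdjointEq} is a bounded functional on $X$. Lemma \ref{Hilbert} and the Riesz representation theorem give the unique solution. As $m>1$, the misfit is Fréchet differentiable on $L^m(\Gamma_a)^N$. Theorem \ref{Gateaux} and the chain rule show that $f$ is Fréchet differentiable. The derivative of the misfit in the direction $h=(b,\vartheta)$ is $-a(\lambda,z_h)$ by \eqref{AdjointEq}. Since $a$ is symmetric and $\lambda\in H$, this equals $-\ell_h(\lambda)$ by \eqref{Linear}, which proves the formula. The variational inequality follows from the convexity of $W$.
\end{proof}

\section{Conclusion}
Neither artificial diffusion nor a smoothed viscosity is needed for the existence of Tikhonov minimizers or for the Gâteaux differentiability of the coefficient-to-state operator. The same is true for the adjoint formula under condition \eqref{Trace}. With a smoothed viscosity, the derivative is a Fréchet derivative in the energy norm. Without any regularization, this remains true for a rheology of vanishing mean oscillation, but not for every measurable rheology in three dimensions.

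For $\mu_0=\delta=0$, we do not know whether $\cS$ is Fréchet differentiable at all measurable coefficients in two dimensions, or at all $H^1$ coefficients in three. For $\mu_0>0$ and $\delta=0$, we have only the criterion in Corollary \ref{Criterion}. Finally, for the quadratic misfit with $\mu_0=0$ and $p<2N/(N+1)$, we proved only that the possibly infinite infimum is attained. This range contains $p=4/3$ in three dimensions.

\begin{thebibliography}{99}
\bibitem{AF} E. Acerbi and N. Fusco, Regularity for minimizers of non-quadratic functionals: the case $1<p<2$, J. Math. Anal. Appl. 140 (1989).
\bibitem{Arada} N. Arada, Optimal control of shear-thinning fluids, SIAM J. Control Optim. 50 (2012).
\bibitem{BB} M. Bellieud and G. Bouchitté, Homogenization of elliptic problems in a fiber reinforced structure. Non local effects, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 26 (1998).
\bibitem{CF} E. Casas and L. A. Fernández, Distributed control of systems governed by a general class of quasilinear elliptic equations, J. Differential Equations 104 (1993).
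\bibitem{CW} C. Christof and G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, arXiv:1711.02720.
\bibitem{DK} L. Diening and P. Kaplický, $L^q$ theory for a generalized Stokes system, Manuscripta Math. 141 (2013).
\bibitem{DKS} L. Diening, P. Kaplický, and S. Schwarzacher, Campanato estimates for the generalized Stokes system, Ann. Mat. Pura Appl. 193 (2014). Numbering as in arXiv:1211.3893.
\bibitem{FM} I. Fonseca and S. Müller, $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures, SIAM J. Math. Anal. 30 (1999).
\bibitem{FMP} I. Fonseca, S. Müller, and P. Pedregal, Analysis of concentration and oscillation effects generated by gradients, SIAM J. Math. Anal. 29 (1998).
\bibitem{FoM} M. Foss and G. Mingione, Partial continuity for elliptic problems, Ann. Inst. H. Poincaré Anal. Non Linéaire 25 (2008).
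\bibitem{Giaquinta} M. Giaquinta, Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems, Princeton University Press, 1983.
\bibitem{HHM} A. Hannukainen, N. Hyvönen, and L. Mustonen, An inverse boundary value problem for the $p$-Laplacian, arXiv:1803.10591.
\bibitem{HS} Z. Hashin and S. Shtrikman, A variational approach to the theory of the effective magnetic permeability of multiphase materials, J. Appl. Phys. 33 (1962).
\bibitem{JN} F. John and L. Nirenberg, On functions of bounded mean oscillation, Comm. Pure Appl. Math. 14 (1961).
\bibitem{Petra} N. Petra, H. Zhu, G. Stadler, T. J. R. Hughes, and O. Ghattas, An inexact Gauss--Newton method for inversion of basal sliding and rheology parameters in a nonlinear Stokes ice sheet model, J. Glaciol. 58 (2012).
\bibitem{Schmidt} N. Schmidt, Coefficient identification of the regularized $p$-Stokes equations, arXiv preprint, April 2024.
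\bibitem{Slawig} T. Slawig, Distributed control for a class of non-Newtonian fluids, J. Differential Equations 219 (2005).
\bibitem{Tartar} L. Tartar, The General Theory of Homogenization, Springer, 2009.
\end{thebibliography}

\end{document}
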